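# KANTOROVICH'S MAJORANT PRINCIPLE FOR NEWTON'S METHOD WITH A NON-MONOTONE BOUND ON THE SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in real Banach spaces when the normalized second derivative at $x$ is bounded by $\omega_0(\|x-x_0\|)$. For an arbitrary continuous $\omega_0$, we prove that Kantorovich's majorant criterion, formed with $2\omega_0$, gives convergence from $x_0$ and from an explicit region of other starting points. No smaller factor gives such a region in all Banach spaces. For the single sequence starting at $x_0$, the best factor is $1$ on the real line; in general we only locate it in $[1,2]$. Giving up monotonicity can remove every restriction on the length of the first step. By contrast, a non-decreasing bound improves on Kantorovich's constant bound by at most the sharp factor $10-14\ln2+4\ln^22=2.2177\ldots$

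*2020 Mathematics Subject Classification*: 65J15, 47J25, 49M15, 46B20.

*Key words and phrases*: Newton's method, Banach space, majorant principle, semilocal convergence, optimal constant.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be twice Fréchet-differentiable. We seek a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by Newton's method (NM),

$$x_{n+1}=N(x_n),\qquad N(x)=x-[F'(x)]^{-1}F(x). \tag{1.2}$$

An iteration that reaches a solution is understood to stay there. Throughout, $x_0\in\mathcal D$, the inverse $\Gamma=[F'(x_0)]^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$ exists, and $\|\Gamma F(x_0)\|\le\eta$ with $\eta>0$. The closed ball with center $x$ and radius $r$ is denoted by $\overline U(x,r)$.

**Semilocal case.** Argyros and González [1, Theorem 3.1] use two continuous functions $\omega_0,\omega:[0,\infty)\to[0,\infty)$ such that

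$$\|\Gamma F''(x)\|\le\omega_0(\|x-x_0\|), \tag{1.3}$$

$$\|\Gamma F''(x+\theta(y-x))\|\le\omega(\|x-x_0\|+\theta\|y-x\|) \tag{1.4}$$

for $x,y\in\mathcal D$ and $\theta\in[0,1]$. Their aim is to profit from $\omega_0$ being much smaller than $\omega$. However, they take both functions to be non-decreasing, and then each condition implies the other with the same function.

The conditions do differ once monotonicity is given up. For $\mathcal D=\mathcal X$, the number $\omega_0(t)$ bounds $\|\Gamma F''\|$ on the *sphere* of radius $t$ about $x_0$, whereas $\omega(t)$ bounds it on the *ball*. The extension to bounds vanishing at infinity, suggested in the introduction of [1], also has content only without monotonicity. We therefore ask at what price (1.4) can be deleted when $\omega_0$ is merely continuous. Put

$$W(t)=\int_0^t\omega_0(\xi)\,d\xi,\qquad \Phi(t)=\int_0^tW(\xi)\,d\xi,\qquad f_c(t)=\eta-t+c\,\Phi(t). \tag{1.5}$$

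If $\omega_0$ is non-decreasing, then (NM) converges whenever $f_1$ has a zero $t^\star$ with $\overline U(x_0,t^\star)\subseteq\mathcal D$. This is Kantorovich's majorant principle [9]; see also [4, 13, 15]. Ferreira and Svaiter [6, 7] showed that it extends to a region of starting points. The underlying estimate is

$$\|\Gamma(F'(p)-F'(x))\|\le W(r+\tau)-W(r),\qquad r=\|x-x_0\|,\quad \tau=\|p-x\|, \tag{1.6}$$

which is false for general $\omega_0$.

The published results known to us handle a general $\omega_0$ in one of two ways. One can pass to its non-decreasing envelope, which may be arbitrarily larger. Alternatively, one can retain only the center condition

$$\|\Gamma(F'(x)-F'(x_0))\|\le W(\|x-x_0\|), \tag{1.7}$$

as in [3] and, for linear $W$, in [8]. Under (1.7), Dubin [3] obtains convergence when the equation

$$t=\eta+\frac{2\Phi(t)}{1-W(t)} \tag{1.8}$$

has a suitable solution.

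Our results are as follows.

(a) For every continuous $\omega_0$, it suffices that $f_2$ have a zero whose ball lies in $\mathcal D$. Thus under (1.3) the denominator in (1.8) can be removed. Convergence holds from $x_0$ and from a whole region of starting points (Theorem 3.3 and Corollary 4.1).

(b) For convergence from such a region, $2$ is the least factor valid in all Banach spaces, even if the bound defining the region is reduced by an arbitrary constant factor. In every Hilbert space the factor must be at least $4/3$ (Theorem 4.2).

(c) For the single sequence starting at $x_0$, no factor below $1$ is possible, and the factor $1$ suffices on the real line (Theorems 2.2(i) and 3.4). We do not determine the best factor for this single sequence in higher dimensions.

(d) If $\omega_0$ is non-decreasing, no theorem based only on (1.3) and (1.4) can admit an $\eta$ more than $2.2177\ldots$ times that admitted by Kantorovich's theorem with a constant bound (Theorem 2.2). Without monotonicity the gain can be infinite (Example 5.1).

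The main step is Lemma 3.1. It shows that in dimension at least two, (1.6) survives with an additive error $1/2$ for all the pairs of points that we need. The proof compares $F'(x)$ with $F'(p)$ along detours around larger spheres, instead of along the Newton step.

**Local case.** When the bound is centered at $x^\star$, Wang and Li [14] and Ferreira [5] have already removed monotonicity and found the optimal radius. The scalar example in Theorem 4.2 is their extremal function, which goes back to [12], for a concentrated $\omega_0$. The new part of the optimality statement is that the factor $2$ is sufficient.

Section 2 deals with the scalar majorants, and Section 3 with semilocal convergence. Optimality is proved in Section 4. Section 5 contains examples.

## 2. Majorizing functions and sequences

We first record the properties of $f_2$ that will be used.

**Lemma 2.1.** *Suppose that $f_2$ has a zero in $[0,\infty)$, let $T$ be the smallest one, and put $\psi=f_2/2$. Then $T\ge\eta$, $W<1/2$ on $[0,T)$, and*

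$$\psi(t)=\int_t^T\big(\tfrac12-W(\xi)\big)\,d\xi\le\big(\tfrac12-W(t)\big)(T-t),\qquad 0\le t\le T. \tag{2.1}$$

*The map $t\mapsto t+\psi(t)$ is increasing, and the sequence*

$$t_0=0,\qquad t_1=\eta,\qquad t_{n+1}=t_n+\psi(t_n)\quad(n\ge1) \tag{2.2}$$

*is non-decreasing and converges to $T$. For $n\ge1$,*

$$T-t_{n+1}\le\big(\tfrac12+W(T)\big)(T-t_n).$$

*Proof.* We have $T\ge\eta$ because $f_2(t)\ge\eta-t$. The convex function $f_2$ is positive on $[0,T)$ and vanishes at $T$. Hence $f_2'=2W-1<0$ on $[0,T)$, and (2.1) follows. The map $t+\psi(t)$ has derivative $\frac12+W(t)$, exceeds $t$ on $[0,T)$ and fixes $T$. This gives the remaining assertions. ∎

Next we determine how much can be gained from a non-decreasing $\omega_0\not\equiv0$. Kantorovich's theorem with the constant bound $\omega_0(R)$ on $\overline U(x_0,R)$ requires $\eta-t+\frac12\omega_0(R)t^2$ to have a zero in $[0,R]$. Some $R$ meets this requirement exactly when $\eta\le\eta_K$, and $f_1$ has a zero exactly when $\eta\le\eta_M$, where

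$$\eta_K=\max_{t\ge0}\big(t-\tfrac12\omega_0(t)t^2\big),\qquad \eta_M=\max_{t\ge0}\big(t-\Phi(t)\big).$$

Part (i) below is the familiar extremal example for the majorant principle.

**Theorem 2.2.** (i) *If $f_1$ has no zero in $[0,\infty)$, then some scalar equation with the data $\eta,\omega_0$ satisfies* (1.3) *and has no solution.*

(ii) *If $\omega_0\not\equiv0$ is non-decreasing, then*

$$\eta_K\le\eta_M\le(10-14\ln2+4\ln^22)\,\eta_K,$$

*and each inequality is an equality for some $\omega_0$.*

*Proof.* (i) Take $x_0=0$ and $F(x)=x-\eta-\Phi(|x|)$. Then $F'(0)=1$, $|F''(x)|=\omega_0(|x|)$ and $F(x)\le-f_1(|x|)<0$.

(ii) The first inequality follows from $\Phi(t)\le\frac12\omega_0(t)t^2$, which is an equality for constant $\omega_0$.

Replacing $\omega_0(t)$ by $\lambda\omega_0(\lambda t)$ divides both maxima by $\lambda$, so assume $\eta_K=1$. Then $\omega_0(t)\ge2(t-1)/t^2$ for $t>0$. Monotonicity gives $\omega_0\ge\omega_*$, where

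$$\omega_*(t)=\begin{cases}0,&0\le t\le1,\\ 2(t-1)/t^2,&1\le t\le2,\\ 1/2,&t\ge2.\end{cases}$$

The function $\omega_*$ is continuous and non-decreasing, and it has $\eta_K=1$. It therefore maximizes $\eta_M$. For this function $W(2)=2\ln2-1$, so $W(R)=1$ at $R=6-4\ln2$. Hence

$$\eta_M=R-\Phi(R)=\int_0^Rt\,\omega_*(t)\,dt=2-2\ln2+\frac{R^2-4}{4}=10-14\ln2+4\ln^22.\qquad∎$$

## 3. Semilocal convergence for (NM)

From now on $\omega_0$ is only assumed to be continuous. In the proofs we replace $F$ by $\Gamma F(x_0+\cdot)$, so that $x_0=0$ and $F'(0)=I$.

If a rectifiable curve $\gamma$ joins $x$ to $p$ in $\mathcal D$, the mean value inequality on fine inscribed polygons gives

$$\|F'(p)-F'(x)\|\le\int_\gamma\omega_0(\|z\|)\,\|dz\|. \tag{3.1}$$

In particular,

$$\|F'(x)-I\|\le W(\|x\|),\qquad \|F(x)-F(0)-x\|\le\Phi(\|x\|). \tag{3.2}$$

By the Banach lemma, $\|[F'(x)]^{-1}\|\le1/(1-W(\|x\|))$ whenever $W(\|x\|)<1$.

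We use the following theorem of Schäffer [11]: *in a real normed space of dimension at least two, any unit vectors $e,e'$ are joined on the unit sphere by a curve of length at most $2\|e-e'\|$.*

**Lemma 3.1.** *Let $\dim\mathcal X\ge2$ and assume* (1.3)*. Let $T,\psi$ be as in Lemma* 2.1*, with $\overline U(x_0,T)\subseteq\mathcal D$. Suppose that $r=\|x-x_0\|\le T$ and $\tau=\|p-x\|$ satisfy*

$$(1-W(r))\,\tau\le\psi(r). \tag{3.3}$$

*Then $r+\tau\le T$ and*

$$\|\Gamma(F'(p)-F'(x))\|\le\tfrac12+W(r+\tau)-W(r). \tag{3.4}$$

*Proof.* The first assertion follows from (2.1). Put $\rho=\|p\|\le r+\tau$ and $d=\|F'(p)-F'(x)\|$, and suppose that (3.4) fails. Then $\tau>0$, so $r<T$ and

$$M:=\tfrac12-W(r)>0.$$

*Step 1: the path through the center.* By (3.2),

$$d\le W(r)+W(\rho). \tag{3.5}$$

Since $d>1/2$ and $W\le1/2$ on $[0,T]$, both $r$ and $\rho$ are positive. Since $W(\rho)\le W(r+\tau)$, the failure of (3.4) also gives $W(r)>1/4$. Thus $M<1/4$ and $1-W(r)=\frac12+M>3M$. By (3.3),

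$$\psi(r)>3M\tau. \tag{3.6}$$

*Step 2: paths around larger spheres.* Let $b=\|x/r-p/\rho\|$ and $\lambda\in[r,T]$. Go radially from $x$ to $\lambda x/r$, then along the sphere of radius $\lambda$ to $\lambda p/\rho$, and then radially to $p$. Schäffer's theorem and (3.1) give

$$d\le W(\lambda)-W(r)+2b\lambda\,\omega_0(\lambda)+|W(\lambda)-W(\rho)|.$$

Averaging this with (3.5), we obtain

$$d\le W(\max\{\rho,\lambda\})+b\lambda\,\omega_0(\lambda). \tag{3.7}$$

Define

$$\sigma=\frac\tau r,\qquad a=1+\sigma,\qquad u(y)=\frac{\frac12-W(ry)}{M}\quad(1\le y\le T/r),\qquad k=1-u(a).$$

The function $u$ is non-negative and non-increasing, $u(1)=1$, and $0\le k\le1$. The failure of (3.4) reads $d>\frac12+kM$. Hence (3.7) and (3.6) become

$$-b\,y\,u'(y)>k+u(\max\{\rho/r,y\}),\qquad 1\le y\le T/r, \tag{3.8}$$

$$\int_1^{T/r}u(y)\,dy>3\sigma. \tag{3.9}$$

In particular $b>0$. We shall show that (3.8) forces $u$ to decay too fast for (3.9).

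*Step 3: $k>2/5$.* The triangle inequality gives (cf. [10])

$$b\le\frac{\tau+|r-\rho|}{\max\{r,\rho\}}. \tag{3.10}$$

Since also $b\le2$ and $|r-\rho|\le\tau$, we have

$$b\le2\min\{1,\sigma\}. \tag{3.11}$$

First let $\rho\le r$. Divide (3.8) by $by(k+u(y))$ and integrate over $[1,a]$. As $k+u(a)=1$ and $\ln a\ge\min\{1,\sigma\}\ln2$, we get

$$\ln(1+k)>\frac{\ln a}{b}\ge\frac{\ln2}{2}.$$

Thus $k>\sqrt2-1>2/5$.

Now let $\rho>r$. For $y\le a$, the right side of (3.8) is at least $k+u(a)=1$, so $k>(\ln a)/b$. By (3.10),

$$b\le1+(\sigma-1)\,r/\rho,\qquad\text{where } 1/a\le r/\rho<1.$$

If $\sigma\le1$, this gives $b\le2\sigma/a\le2\ln a$. If $\sigma>1$, then $b\le\min\{2,\sigma\}\le2\ln a$, by concavity of the logarithm and $\ln3>1$. In both cases $k>1/2$.

*Step 4: the contradiction.* For $y\ge a$, the right side of (3.8) is $k+u(y)$. Integration gives $k+u(y)\le(a/y)^{1/b}$. Therefore

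$$\int_a^{T/r}u(y)\,dy\le\int_a^\infty\big((a/y)^{1/b}-k\big)_+\,dy=a\int_k^1(v^{-b}-1)\,dv.$$

The function $v^{-b}$ is convex in $b$ and $0<b\le2$, so $v^{-b}-1\le\frac b2(v^{-2}-1)$. Moreover, $ab\le4\sigma$ by (3.11). Using Step 3, and $u\le1$ on $[1,a]$, we conclude that

$$\int_1^{T/r}u(y)\,dy\le\sigma+2\sigma\int_{2/5}^1(v^{-2}-1)\,dv=\frac{14}{5}\,\sigma.$$

This contradicts (3.9). ∎

On the line the spheres are disconnected, and we use order instead. The next lemma is an instance of Coppel's principle [2] that the absence of two-cycles forces convergence.

**Lemma 3.2.** *Let $F\in C^1[a,b]$ be real-valued, with $F'>0$ and $F(a)<0<F(b)$. Assume that*

$$F'(\xi)\le F'(u)+F'(v)\qquad\text{whenever } a\le u\le\xi\le v\le b. \tag{3.12}$$

*If $N(a)=b$, then the Newton sequence from $a$ remains in $[a,b]$ and converges to the zero $x^\star$ of $F$. The same holds from $b$ if $N(b)=a$.*

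*Proof.* There is no pair $u<v$ in $[a,b]$ with $N(u)\ge v$ and $N(v)\le u$. Indeed, these two inequalities would give

$$F(v)-F(u)\ge(F'(u)+F'(v))(v-u),$$

contrary to (3.12), which is strict for $\xi$ near $u$.

We have $N(x)>x$ to the left of $x^\star$ and $N(x)<x$ to the right. Suppose that an iterate $u\in[a,x^\star)$ is followed by $N(u)\in(x^\star,b]$. The subsequent iterates decrease as long as they exceed $x^\star$. Each such iterate $v$ satisfies $v\le N(u)$, and hence $N(v)>u$. The symmetric statement holds after a crossing from right to left.

By induction the sequence stays in $[a,b]$, its terms to the left of $x^\star$ increase, and its terms to the right decrease. If it is eventually monotone, it converges to a fixed point of $N$, that is, to $x^\star$. Otherwise the two subsequences have limits $u\le x^\star\le v$ with $N(u)=v$ and $N(v)=u$. Then $u=v=x^\star$. ∎

We can now prove the main result.

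**Theorem 3.3.** *Assume* (1.3) *with a continuous function $\omega_0\ge0$. Suppose that $f_2(t)=\eta-t+2\Phi(t)$ has a smallest positive zero $T$ and that $\overline U(x_0,T)\subseteq\mathcal D$. Put*

$$\mathcal K=\big\{x\in\overline U(x_0,T):\ \|\Gamma F(x)\|\le\tfrac12f_2(\|x-x_0\|)\big\}.$$

*Then* (1.1) *has exactly one solution $x^\star$ in $\overline U(x_0,T)$. The sequence generated by* (NM) *from $x_0$, or from any point of $\mathcal K$, is well defined, remains in $\overline U(x_0,T)$ and converges to $x^\star$.*

*Moreover, if $\dim\mathcal X\ge2$, then the sequence from $x_0$ satisfies*

$$\|x_n-x^\star\|\le T-t_n, \tag{3.13}$$

*where $\{t_n\}$ is given by* (2.2).

*Proof.* On $\overline U(0,T)$ we have $\|F'-I\|\le1/2$. Hence $F$ is injective there and $N$ is defined. As in [6], we use the sets

$$K(t)=\{x:\ \|x\|\le t,\ \|F(x)\|\le\psi(t)\},\qquad 0\le t\le T.$$

Their union is $\mathcal K$, since $\psi$ is decreasing on $[0,T]$. By (3.2), the point $x_1=-F(0)$ satisfies

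$$\|F(x_1)\|\le\Phi(\eta)=\psi(\eta).$$

Thus $x_1\in K(\eta)$, and it suffices to consider starting points in $\mathcal K$.

*Case $\dim\mathcal X\ge2$.* Let $x\in K(t)$, and put

$$r=\|x\|,\qquad y=N(x),\qquad h=\frac{\psi(t)}{1-W(r)}.$$

Then $\|y-x\|\le h$, and $\psi(t)\le h\le T-t$ by (2.1). Since $\psi(t)\le\psi(r)$, Lemma 3.1 applies to every point $p$ of the segment $[x,y]$. From

$$F(y)=\int_0^1\big(F'(x+\theta(y-x))-F'(x)\big)(y-x)\,d\theta$$

and $W(r+\tau)\le W(t+\tau)=\frac12+\psi'(t+\tau)$, we get

$$\|F(y)\|\le\int_0^h\big(\tfrac12+W(r+\tau)-W(r)\big)\,d\tau\le(1-W(r))h+\psi(t+h)-\psi(t)=\psi(t+h).$$

Hence $y\in K(t+h)$.

A Newton sequence $\{z_n\}$ starting in $\mathcal K$ therefore satisfies $z_n\in K(s_n)$ for numbers $s_n\le T$ with

$$s_{n+1}\ge s_n+\psi(s_n),\qquad \|z_{n+1}-z_n\|\le s_{n+1}-s_n.$$

It is a Cauchy sequence, and $\|F(z_n)\|\le s_{n+1}-s_n\to0$. Its limit is thus a solution $x^\star$, and $\|z_n-x^\star\|\le T-s_n$. For the sequence from $x_0$ we may take $s_1=\eta$. Since $t+\psi(t)$ is increasing, $s_n\ge t_n$ for $n\ge1$, and (3.13) follows.

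*Case $\mathcal X=\mathbb R$.* Let $x\in\mathcal K$ and $y=N(x)$. As before, $|y|\le T$. On $[-T,T]$ we have $F'\ge1/2$, and on $[0,T]$ we have $|\psi'|\le1/2$. So if $F(x)F(y)\ge0$, then

$$|F(y)|\le|F(x)|-\tfrac12|y-x|\le\psi(|y|).$$

Thus the iterates are monotone and stay in $\mathcal K$ until $F$ changes sign. If it never does, they converge, and $F(z_n)=F'(z_n)(z_n-z_{n+1})\to0$.

Otherwise we apply Lemma 3.2 to the interval covered by the first step that changes the sign. To check (3.12), let $-T\le u\le\xi\le v\le T$. If $\xi\ge0$, then

$$F'(\xi)\le F'(v)+W(v)\le F'(v)+\tfrac12\le F'(v)+F'(u).$$

If $\xi\le0$, exchange the roles of $u$ and $v$. ∎

The convergence in Theorem 3.3 is quadratic. Indeed, $\|[F'(z_n)]^{-1}\|\le2$, so Taylor's formula gives $\|z_{n+1}-x^\star\|\le L\|z_n-x^\star\|^2$ with $L=\max_{[0,T]}\omega_0$. The constant $L$ does not enter the criterion.

For the sequence from $x_0$ on the line, no factor is needed. By Theorem 2.2(i), the following criterion is exact.

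**Theorem 3.4.** *Let $\mathcal X=\mathcal Y=\mathbb R$ and assume* (1.3) *with a continuous $\omega_0\ge0$. If $f_1$ has a smallest positive zero $t^\star$ and $\overline U(x_0,t^\star)\subseteq\mathcal D$, then* (NM) *starting at $x_0$ remains in this interval and converges to a solution of* (1.1).

*Proof.* By symmetry, assume $F(0)<0$. As in Lemma 2.1, $W<1$ on $[0,t^\star)$. On $[0,t^\star]$ we have $F'\ge1-W$ and $-F\le f_1$. If $x$ lies in this interval and $F(x)<0$, then $x<t^\star$, and the convexity of $f_1$ gives

$$x<N(x)\le x+\frac{f_1(x)}{1-W(x)}\le t^\star.$$

So either the iterates increase to a solution, or $F(x_j)<0<F(x_{j+1})$ for some $j$, with $0\le x_j<x_{j+1}\le t^\star$.

In the second case $F'>0$ on all of $[0,t^\star]$. For if $F'(t^\star)=0$, then the non-decreasing function $F'+W$ equals $1$ throughout this interval. Then $F$ is concave there, which forces $F(x_{j+1})\le0$.

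Finally, for $0\le u\le\xi\le v\le t^\star$,

$$F'(\xi)\le F'(v)+W(v)-W(\xi)\le F'(v)+1-W(u)\le F'(v)+F'(u).$$

Lemma 3.2 now applies on $[x_j,x_{j+1}]$. ∎

## 4. Balls of starting points and optimality of the factor 2

Theorem 3.3 gives balls of starting points, as [7] does in the monotone case.

**Corollary 4.1.** *Assume* (1.3) *and let $\delta\ge0$. If*

$$2\eta+3\delta-t+2\Phi(t) \tag{4.1}$$

*has a smallest positive zero $T$ with $\overline U(x_0,T)\subseteq\mathcal D$, then* (NM) *converges to the same solution from every point of $\overline U(x_0,\delta)$. In particular, if $\mathcal D=\mathcal X$ and $\int_0^\infty\omega_0<1/2$, then* (NM) *converges from every point of $\mathcal X$.*

*Proof.* Apply Theorem 3.3 with $2\eta+3\delta$ in place of $\eta$. For $r=\|x\|\le\delta$ we have $r\le T$, and (3.2) gives

$$2\|F(x)\|\le2\eta+2r+2\Phi(r)\le2\eta+3\delta-r+2\Phi(r).$$

Thus $x\in\mathcal K$. If $\int_0^\infty\omega_0<1/2$, then (4.1) tends to $-\infty$ for every $\delta$. ∎

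We now show that the coefficient of $\Phi$ cannot be lowered, however much is conceded in the other constants.

**Theorem 4.2.** *Suppose that either*

(I) *$\mathcal X=\mathbb R$ and $0<c<2$, or*

(II) *$\mathcal X$ is a non-zero real Hilbert space and $0<c<4/3$.*

*Then there is a $C^2$ operator $F:\mathcal X\to\mathcal X$ with $F(0)=0$ and $F'(0)=I$ which satisfies* (1.3) *at $x_0=0$ with $c\int_0^\infty\omega_0<1$, and for which $N(e)=-e$ for every unit vector $e$.*

*Consequently, for all $\alpha,C>0$, Theorem* 3.3 *fails in $\mathcal X$ if $f_2$ is replaced by $f_c$ and $\mathcal K$ is defined by the bound $\alpha f_c$. Likewise, Corollary* 4.1 *fails if* (4.1) *is replaced by $C(\eta+\delta)-t+c\Phi(t)$.*

*Proof.* Let $0<\varepsilon<1$.

(I) Choose a continuous $\omega_0\ge0$ supported in $(1-\varepsilon,1)$ with $\int(1+t)\omega_0(t)\,dt=1$. Then $\int\omega_0\le1/(2-\varepsilon)$, which is less than $1/c$ for small $\varepsilon$. The odd function

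$$F(x)=x-\operatorname{sgn}(x)\,\Phi(|x|)$$

is $C^2$, satisfies (1.3), and has $F'>0$. Moreover,

$$F(1)-2F'(1)=-1+\int(1+t)\omega_0(t)\,dt=0.$$

Hence $N(\pm1)=\mp1$.

(II) Choose a continuous $\mu\ge0$ supported in $(1-\varepsilon,1)$ with integral $1$. Put

$$P(t)=\int_0^t\mu(\xi)\,d\xi,\qquad J(t)=\int_0^t\frac{P(\xi)}{\xi^3}\,d\xi,\qquad a=\frac1{2+J(1)}\le\frac12.$$

Define $h=1-aJ$ and $F(x)=h(\|x\|)\,x$. This operator is $C^2$ and is the identity near $0$.

Let $x=te$ with $t>0$ and $\|e\|=1$. Write a unit vector as $v=\cos\varphi\,e+\sin\varphi\,e'$, where $e'$ is a unit vector orthogonal to $e$ (the second term is absent in dimension one). Differentiation gives

$$F''(x)[v,v]=\big(3h'(t)+th''(t)\big)\cos^2\varphi\;e+h'(t)\big(-\cos2\varphi\;e+\sin2\varphi\;e'\big).$$

By polarization and the parallelogram law, the norm of a symmetric bilinear map on a Hilbert space equals its supremum over pairs $(v,v)$ with $\|v\|=1$. Since $h'=-aP/t^3$ and $3h'+th''=-a\mu/t^2$, condition (1.3) holds with

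$$\omega_0(t)=a\Big(\frac{\mu(t)}{t^2}+\frac{P(t)}{t^3}\Big).$$

Integration by parts yields

$$\int_0^\infty\omega_0(t)\,dt=\frac{3a}2\int\frac{\mu(t)}{t^2}\,dt\le\frac{3}{4(1-\varepsilon)^2},$$

which is less than $1/c$ for small $\varepsilon$.

We have $h(1)=2a$ and $h'(1)=-a$. Hence $F(e)=2ae$, while $F'(e)$ acts as multiplication by $a$ on $\mathbb Re$ and by $2a$ on its orthogonal complement. Thus $N(e)=-e$.

In both cases $c\Phi(t)-t\to-\infty$. So $f_c$ has a smallest zero for every $\eta$, this zero is at least $\eta$, and $f_c(1)\ge\eta-1$. For large $\eta$ the modified set $\mathcal K$ therefore contains the unit vectors. For the modified corollary, take $\delta=1$ and any $\eta>0$. ∎

**Remark 4.3.** Theorem 3.3 and Corollary 4.1 are false under the center condition (1.7) alone. Take a smooth odd scalar function $F$ with

$$F'(0)=1,\qquad |F'-1|\le\tfrac25,\qquad F'(1)=\tfrac23,\qquad \int_0^1F'(x)\,dx=\tfrac43.$$

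It satisfies (1.7) for some $W$ with $\sup W<1/2$, yet $N(\pm1)=\mp1$.

## 5. Special cases and examples

For non-decreasing $\omega_0$ the classical criterion, based on $f_1$, is of course preferable to Theorem 3.3. The new criterion pays off when $\omega_0$ is far below its envelope.

**Example 5.1.** Let $\mathcal D=\mathcal X$ and $\omega_0(t)=\kappa e^{-t}$ with $1/3<\kappa<1/2$. Theorem 3.3 applies for every $\eta$.

The non-decreasing envelope is $\omega\equiv\kappa$, so the classical majorant principle requires $\kappa\eta\le1/2$. With this $\omega$, the increments $d_n$ of the sequences (2.1) and (2.34) of [1] satisfy $d_{n+1}\ge\kappa d_n^2/2$ as long as their denominators are positive. Those sequences therefore require $\kappa\eta<2$, whatever center function is used. Equation (1.8) is also solvable only for a bounded range of $\eta$, since

$$\frac{2\Phi(t)}{t\,(1-W(t))}\to\frac{2\kappa}{1-\kappa}>1\qquad(t\to\infty).$$

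The a priori bound (3.13) is only geometric. The last example shows that no superlinear bound can depend only on $\eta$ and $\int\omega_0$, even for the sequence from $x_0$ and even when $\int\omega_0$ is small.

**Example 5.2.** Identify the Euclidean plane with $\mathbb C$. Fix a smooth real function $\chi$ supported in the open unit disc and equal to $1$ near $0$. For $0<q\le1/2$ and an integer $m\ge1$, put

$$z_n=e^{iq^n},\qquad B_n=\frac{z_{n+1}-1}{z_n-z_{n+1}}\qquad(n\ge1).$$

Then $|z_n-z_{n+1}|\ge q^n/3$ and $|B_n|\le3q$. Choose $0<\varepsilon<1/2$ so that the discs $\overline U(z_n,\varepsilon)$, $1\le n\le m$, are disjoint and avoid $1$. Define

$$F(z)=z-1+(1-z_1)\chi(2z)+\sum_{n=1}^mB_n(z-z_n)\,\chi\Big(\frac{z-z_n}{\varepsilon}\Big).$$

Here $F(1)=0$, $F(0)=-z_1$ and $F'(0)=I$, so we take $x_0=0$ and $\eta=1$.

The norm of $F''(z)$ is $O(q)$ for $|z|\le1/2$, is $O(q/\varepsilon)$ for $\big||z|-1\big|\le\varepsilon$, and vanishes elsewhere. The implied constants depend only on $\chi$. Hence $\omega_0(t)=\max_{|z|=t}\|F''(z)\|$ satisfies $\int_0^\infty\omega_0\le Aq$, with $A$ independent of $q$, $m$ and $\varepsilon$. Fix $q$ with $Aq<1/2$.

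For $1\le n\le m$ we have $F(z_n)=z_n-1$, and $F'(z_n)$ is multiplication by $1+B_n$. Thus $N(z_n)=z_{n+1}$, and

$$x_n=z_n,\qquad |x_n-x^\star|\ge q^n/2\qquad(1\le n\le m+1).$$

Since $m$ is arbitrary, this proves the claim.

For comparison, form the sequence (2.1) of [1] with $\omega=c\,\omega_0$, and call it $\{u_n\}$. Its increments satisfy

$$u_{n+2}-u_{n+1}\le2c\,\big(W(u_{n+1})-W(u_n)\big)(u_{n+1}-u_n).$$

The differences of $W$ sum to less than $1/2$, so the arithmetic–geometric mean inequality gives $u_{n+1}-u_n\le(c/n)^n$. For $n=m$ large, this is smaller than $|x_{m+1}-x_m|$. Thus no fixed multiple of $\omega_0$ can replace $\omega$ in the error estimates of [1], although the multiple $2$ suffices in the convergence criterion of Theorem 3.3.

## References

[1] I. K. Argyros and D. González, *A unifying convergence analysis of Newton's method for twice Fréchet-differentiable operators*, Appl. Math. (Warsaw) 42 (2015), 29–56.

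[2] W. A. Coppel, *The solution of equations by iteration*, Proc. Cambridge Philos. Soc. 51 (1955), 41–43.

[3] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[4] J. A. Ezquerro, D. González and M. A. Hernández, *Majorizing sequences for Newton's method from initial value problems*, J. Comput. Appl. Math. 236 (2012), 2246–2258.

[5] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, J. Comput. Appl. Math. 235 (2011), 1515–1522.

[6] O. P. Ferreira and B. F. Svaiter, *Kantorovich's majorants principle for Newton's method*, Comput. Optim. Appl. 42 (2009), 213–229.

[7] O. P. Ferreira and B. F. Svaiter, *A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance*, J. Complexity 28 (2012), 346–363.

[8] J. M. Gutiérrez, Á. A. Magreñán and N. Romero, *On the semilocal convergence of Newton–Kantorovich method under center-Lipschitz conditions*, Appl. Math. Comput. 221 (2013), 79–88.

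[9] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[10] L. Maligranda, *Simple norm inequalities*, Amer. Math. Monthly 113 (2006), 256–260.

[11] J. J. Schäffer, *Inner diameter, perimeter, and girth of spheres*, Math. Ann. 173 (1967), 59–79.

[12] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. ACM 26 (1979), 250–258.

[13] X. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. 68 (1999), 169–186.

[14] X. Wang and C. Li, *Convergence of Newton's method and uniqueness of the solution of equations in Banach spaces II*, Acta Math. Sin. (Engl. Ser.) 19 (2003), 405–412.

[15] P. P. Zabrejko and D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. 9 (1987), 671–684.
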